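\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Be}{\mathsf{Be}}
\newcommand{\dto}{\stackrel{d}{\to}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\title{\bf Support and limits of exchangeable stick-breaking processes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
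Gil-Leyva and Mena gave conditions under which a stick-breaking process with exchangeable length variables is proper, has full support, and converges to a Dirichlet or a Geometric process. We give short proofs of these results at full strength. Support and convergence both follow from one truncation bound. For the support, we hold the lengths constant and repeat a finite list of atoms periodically, which yields every empirical measure in the limit. No support theorem for species sampling priors is used. The two limits governed by the tie probability follow from a single decomposition of variance.
\end{abstract}

\section{Introduction}

Many Bayesian non-parametric priors, beginning with the Dirichlet process \citep{F73,S94}, can be built by breaking a stick of unit length and placing the pieces at random locations. Let $\mu_0$ be a diffuse probability measure on a Polish space $S$. A species sampling process with base measure $\mu_0$ is a random probability measure
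\begin{equation}\label{eq:ssp}
\bmu=\sum_{j\ge1}\bw_j\delta_{\bxi_j}+\Big(1-\sum_{j\ge1}\bw_j\Big)\mu_0,
\end{equation}
where the weights $\W=(\bw_j)_{j\ge1}$ are non-negative with sum at most one, and the atoms $\bXi=(\bxi_j)_{j\ge1}$ are i.i.d.\ from $\mu_0$ and independent of $\W$. In the stick-breaking construction one takes
\begin{equation}\label{eq:sb}
\bw_j=\bv_j\prod_{i<j}(1-\bv_i),\qquad j\ge1,
\end{equation}
for $[0,1]$-valued length variables $\V=(\bv_i)_{i\ge1}$ independent of $\bXi$. Independent $\Be(1,\theta)$ lengths give the Dirichlet process, and identical lengths give the Geometric process of \citet{FMW10}.

\citet{GM23} united these two models by letting $\V$ be any exchangeable sequence. Their main results on this class are Theorem 3.1, on support and properness, and Theorem 3.3, on convergence, which their Corollary 4.2 specializes to a condition on one real parameter. We prove all three, with their numbering taken from the arXiv version.

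The original proof of full support checks a condition on $\V$ and leaves the approximation of an arbitrary measure to \citet{BO14}, who characterized the species sampling priors with full support. The same theory is invoked for other dependent weights by \citet{GMN20} and, recently, by \citet{MMNR26}. Direct arguments are known for i.i.d.\ lengths with support $[0,1]$; see \citet{H00} and \citet[Chapter 3]{GvdV17}. In that case one can match the first weights and atoms to those of a finitely supported target and discard the tail. Exchangeable lengths do not allow this, since Geometric weights, for example, have only one degree of freedom. We retain the idea of discarding the tail, but make no attempt to match individual weights. Instead, we deal Geometric weights in rotation to $k$ points. As the common length tends to zero, each point receives mass $1/k$.

For convergence we follow the plan of \citet{GM23}: show that the length variables converge, then apply a continuous map. Analogous results for Markov lengths appear in \citet{GMN20} and \citet{GLMP26}. Here the required continuity is the same fact that gives full support, and one identity treats every limit at once.

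Section \ref{sec:prelim} fixes terminology and lists the textbook facts we use. Section \ref{sec:esb} states the two theorems, Section \ref{sec:ssp} treats lengths directed by a species sampling process, and Section \ref{sec:ex} gives examples. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\cP(S)$ for the Borel probability measures on $S$ with the weak topology, $C_b(S)$ for the bounded continuous functions, $\|f\|$ for the supremum norm, and $\mu(f)=\int f\,d\mu$. The support of a probability measure on a Polish space is the set of points whose open neighbourhoods all have positive mass. It is closed and has mass one. Let $S_0$ be the support of $\mu_0$. The process \eqref{eq:ssp} is \emph{proper} if $\sum_j\bw_j=1$ almost surely. It has \emph{full support} if the support of its law is
\[
\cP(S_0)=\{P\in\cP(S):P(S_0)=1\},
\]
which is all of $\cP(S)$ when $S_0=S$.

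By de Finetti's theorem, exchangeable length variables are conditionally i.i.d.\ from a random probability measure $\bnu$ on $[0,1]$, their \emph{directing measure}. Each of them has law $\nu_0=\Esp[\bnu]$. We say that $\bnu^{(n)}\to\bnu$ \emph{weakly in distribution} if $\bnu^{(n)}(g)\dto\bnu(g)$ for each bounded continuous $g$. By linearity and the Cram\'er--Wold device, this convergence is joint over finitely many such functions $g_1,\dots,g_m$. The variables being bounded, it follows that
\begin{equation}\label{eq:mom}
\Esp\Big[\prod_{i=1}^m\bnu^{(n)}(g_i)\Big]\to\Esp\Big[\prod_{i=1}^m\bnu(g_i)\Big].
\end{equation}

We use three standard facts about Polish spaces.
\begin{itemize}
\item[(F1)] The empirical measures of an i.i.d.\ sample from $P$ converge weakly to $P$, almost surely \citep[Theorem 11.4.1]{D02}.
\item[(F2)] In a countable product $\prod_iE_i$, we have $(\mathbf z_i^{(n)})_{i\ge1}\dto(\mathbf z_i)_{i\ge1}$ if $\Esp\prod_{i\le m}h_i(\mathbf z_i^{(n)})\to\Esp\prod_{i\le m}h_i(\mathbf z_i)$ for all $m$ and all $h_i\in C_b(E_i)$ \citep[Theorem 4.29]{K02}.
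\item[(F3)] If $\mathbf z^{(n)}\dto\mathbf z$ and a measurable map $H$ is almost surely continuous at $\mathbf z$, then $H(\mathbf z^{(n)})\dto H(\mathbf z)$ \citep[Theorem 4.27]{K02}.
\end{itemize}

\section{Stick-breaking with exchangeable length variables}\label{sec:esb}

Following \citet{GM23}, we call the measure given by \eqref{eq:ssp} and \eqref{eq:sb} an \emph{exchangeable stick-breaking process} (ESB) when $\V$ is exchangeable. Its parameters are the base measure $\mu_0$ and the directing measure $\bnu$ of $\V$.

\begin{theo}\label{theo:support}
Let $\bmu$ be an ESB with parameters $(\mu_0,\bnu)$, and let $\nu_0=\Esp[\bnu]$.
\begin{itemize}
\item[i)] If the support of $\nu_0$ contains arbitrarily small positive numbers, then $\bmu$ has full support.
\item[ii)] $\Esp\big[1-\sum_j\bw_j\big]=\Prob[\bnu=\delta_0]$. Thus properness of $\bmu$ is equivalent to $\bnu(\{0\})<1$ almost surely.
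\end{itemize}
\end{theo}

This contains Theorem 3.1 of \citet{GM23}, where the support of $\nu_0$ is required in (i) to contain a whole interval $(0,\varepsilon)$. As there, part (i) does not assume that $\bmu$ is proper.

\begin{rem}\label{rem:converse}
The condition in (i) is also necessary. For proper processes the equivalence can be deduced from the criterion of \citet{BO14}, namely that $\Prob[\sup_j\bw_j<\varepsilon]>0$ for all $\varepsilon>0$. A direct proof of necessity, which nothing else here relies on, is in Appendix \ref{app:converse}.
\end{rem}

The second theorem says that the law of an ESB depends continuously on its parameters wherever the process is proper.

\begin{theo}\label{theo:limit}
Let $\bmu^{(n)}$ and $\bmu$ be ESBs with parameters $(\mu_0^{(n)},\bnu^{(n)})$ and $(\mu_0,\bnu)$, and weights $\W^{(n)}$ and $\W$. Suppose that $\mu_0^{(n)}\to\mu_0$ weakly, that $\bnu^{(n)}\to\bnu$ weakly in distribution, and that $\bnu\ne\delta_0$ almost surely. Then
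\[
(\W^{(n)},\bmu^{(n)})\dto(\W,\bmu)\quad\text{in }[0,1]^\infty\times\cP(S),
\]
and in particular $\bmu^{(n)}\to\bmu$ weakly in distribution. This includes the following cases.
\begin{itemize}
\item[i)] If $\bnu=\nu_0\ne\delta_0$ is deterministic, the limit has i.i.d.\ lengths with law $\nu_0$. For $\nu_0=\Be(1,\theta)$ it is a Dirichlet process with total mass $\theta$, and $\W$ is distributed as the size-biased permutation of its weights.
\item[ii)] If $\bnu=\delta_{\bv}$, where $\bv\sim\nu_0$ and $\nu_0(\{0\})=0$, the limit is a Geometric process with length variable $\bv$, and $\W$ lists its weights in decreasing order.
\end{itemize}
\end{theo}

Cases (i) and (ii) give Theorem 3.3 of \citet{GM23}. Their additional assumption that $\bnu^{(n)}(\{0\})<1$ almost surely is not needed.

\section{Length variables directed by a species sampling process}\label{sec:ssp}

Now let the directing measure itself be a species sampling process,
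\[
\bnu=\sum_{j\ge1}\bp_j\delta_{\bu_j}+\Big(1-\sum_{j\ge1}\bp_j\Big)\nu_0,
\]
with diffuse base measure $\nu_0$ on $[0,1]$. Its \emph{tie probability} is $\rho=\sum_j\Esp[\bp_j^2]=\Prob[\bv_1=\bv_2]$. The next statement is Corollary 4.2 of \citet{GM23}.

\begin{cor}\label{cor:tie}
Let $\bmu^{(n)}$ be an ESB with parameters $(\mu_0^{(n)},\bnu^{(n)})$, where $\bnu^{(n)}$ is a species sampling process with base measure $\nu_0^{(n)}$ and tie probability $\rho^{(n)}$. Suppose that $\mu_0^{(n)}\to\mu_0$ and $\nu_0^{(n)}\to\nu_0$ weakly, with $\mu_0$ and $\nu_0$ diffuse.
\begin{itemize}
\item[i)] If $\rho^{(n)}\to0$, then $(\W^{(n)},\bmu^{(n)})$ converges in distribution to the limit in Theorem \ref{theo:limit}(i).
\item[ii)] If $\rho^{(n)}\to1$, it converges in distribution to the limit in Theorem \ref{theo:limit}(ii).
\end{itemize}
\end{cor}

The reason is that $\bnu$ explains exactly the fraction $\rho$ of the variance of $g(\bv_1)$, for every bounded $g$. So $\bnu(g)$ is close to $\nu_0(g)$ when $\rho$ is near zero, and close to $g(\bv_1)$ when $\rho$ is near one. The variance formula is well known and is also used by Gil-Leyva and Mena for (i). The saving is in (ii), and comes from comparing $\bnu$ with a sample from it rather than with its largest atom. When $\bnu$ is a Dirichlet process, its two limits go back to \citet{ST82}.

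\section{Examples}\label{sec:ex}

Let $\bnu$ be a Dirichlet process with total mass $\beta$ and base measure $\Be(1,\theta)$, so that $\rho=1/(1+\beta)$. This is the principal example of \citet{GM23}. The ESB is proper and has full support. It converges to a Dirichlet process as $\beta\to\infty$ and to a Geometric process as $\beta\to0$.

Next let $\bnu=\delta_{1/\mathbf N}$, where $\mathbf N$ is an unbounded positive integer-valued random variable. The support of $\nu_0$ contains no interval, yet Theorem \ref{theo:support} gives full support.

Finally, take $\mu_0^{(n)}=\mu_0$ and $\bnu^{(n)}=(1-n^{-1})\delta_0+n^{-1}\delta_1$, which tends to $\delta_0$. Each $\bmu^{(n)}$ is distributed as $\delta_{\bxi_1}$, whereas the ESB with $\bnu=\delta_0$ equals $\mu_0$. Hence the assumption $\bnu\ne\delta_0$ cannot be dropped from Theorem \ref{theo:limit}.

\section{Final comments}

The main simplification concerns full support, where the sum of a geometric series, \eqref{eq:cycle}, takes the place of the theory of \citet{BO14}. In the convergence theorem, identity \eqref{eq:factor} replaces two almost sure couplings and their continuity-set arguments, and the bound \eqref{eq:trunc} replaces Lemmas B.1 and B.2 of \citet{GM23}. For the tie probability, \eqref{eq:var} replaces their Lemma C.4 and Theorem C.5, with the ranking of weights and the further couplings these involve. Their proof of properness was already short, and we have only condensed it.

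The proof of full support uses exchangeability only to show that the constant sequences $(u,u,\dots)$ lie in the support of the law of $\V$ for arbitrarily small $u>0$. It applies unchanged to any length variables with that property.

\appendix

\section{Continuity of the stick-breaking map}

For a point $z=(\lambda,(v_i)_{i\ge1},(s_j)_{j\ge1})$ of the product space $\cP(S)\times[0,1]^\infty\times S^\infty$, put
\[
r_m=\prod_{i\le m}(1-v_i),\qquad r_\infty=\lim_{m\to\infty}r_m,\qquad w_j=v_jr_{j-1},\qquad T_z=\sum_{j\ge1}w_j\delta_{s_j}+r_\infty\lambda.
\]
Since $w_j=r_{j-1}-r_j$, we have $1-\sum_{j\le m}w_j=r_m$. The map $T:z\mapsto T_z$ is measurable with values in $\cP(S)$, and $\bmu=T_{(\mu_0,\V,\bXi)}$. The following lemma rests on the usual truncation of a stick-breaking sum \citep[cf.][]{IJ01}.

\begin{lem}\label{lem:cont}
The map $T$ is continuous at every point at which $r_\infty=0$.
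\end{lem}

\begin{proof}
For $f\in C_b(S)$, every $m$ and every $z$,
\begin{equation}\label{eq:trunc}
\Big|T_z(f)-\sum_{j\le m}w_jf(s_j)\Big|\le\|f\|\,r_m.
\end{equation}
The finite sum and $r_m$ are continuous in $z$. So $z_n\to z$ implies $\limsup_n|T_{z_n}(f)-T_z(f)|\le2\|f\|\,r_m(z)$. Now let $m\to\infty$.
\end{proof}

\section{Proof of main results}

\subsection{Proof of Theorem \ref{theo:support}}

\begin{proof}
(i) Let $K$ be the support of the law of $\bmu$. The set $\cP(S_0)$ is closed and contains $\bmu$ almost surely, so $K\subseteq\cP(S_0)$.

For the reverse inclusion, fix $s_1,\dots,s_k\in S_0$, not necessarily distinct, and extend the list periodically by $s_{j+k}=s_j$. Let $u\in(0,1)$ belong to the support of $\nu_0$. For every $m$ and all open sets $U\ni u$ and $B_j\ni s_j$,
\[
\Prob[\bv_j\in U,\ \bxi_j\in B_j\text{ for all }j\le m]=\Esp[\bnu(U)^m]\prod_{j\le m}\mu_0(B_j)>0,
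\]
because $\Esp[\bnu(U)]=\nu_0(U)>0$. Thus $(\V,\bXi)$ falls with positive probability in every neighbourhood of $((u,u,\dots),(s_j)_{j\ge1})$. At this point $r_m=(1-u)^m\to0$, so by Lemma \ref{lem:cont} its image under $T$, with $\lambda=\mu_0$, belongs to $K$. By periodicity, that image is
\begin{equation}\label{eq:cycle}
\sum_{j\ge1}u(1-u)^{j-1}\delta_{s_j}=\frac{\sum_{j=1}^k(1-u)^{j-1}\delta_{s_j}}{\sum_{j=1}^k(1-u)^{j-1}}.
\end{equation}
Let $u\downarrow0$ within the support of $\nu_0$. Since $K$ is closed, it contains $k^{-1}\sum_{j=1}^k\delta_{s_j}$. By (F1), every $P\in\cP(S_0)$ is a weak limit of such measures, so $P\in K$.

(ii) Let $\mathbf a=\int x\,\bnu(dx)$, which vanishes exactly when $\bnu=\delta_0$. Conditional independence and bounded convergence give
\[
\Esp\Big[1-\sum_{j\ge1}\bw_j\Big]=\lim_{m\to\infty}\Esp\Big[\prod_{i\le m}(1-\bv_i)\Big]=\lim_{m\to\infty}\Esp[(1-\mathbf a)^m]=\Prob[\bnu=\delta_0].
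\]
As $1-\sum_j\bw_j\ge0$, the left side is zero if and only if $\bmu$ is proper.
\end{proof}

\subsection{Proof of Theorem \ref{theo:limit}}

\begin{proof}
Let $h$, $g_i$ and $f_i$ be bounded continuous functions on $\cP(S)$, $[0,1]$ and $S$, respectively. Then
\begin{equation}\label{eq:factor}
\Esp\Big[h(\mu_0^{(n)})\prod_{i\le m}g_i(\bv_i^{(n)})f_i(\bxi_i^{(n)})\Big]
=h(\mu_0^{(n)})\,\Esp\Big[\prod_{i\le m}\bnu^{(n)}(g_i)\Big]\prod_{i\le m}\mu_0^{(n)}(f_i).
\end{equation}
By \eqref{eq:mom} and $\mu_0^{(n)}\to\mu_0$, this converges to the same expression without superscripts. Hence $(\mu_0^{(n)},\V^{(n)},\bXi^{(n)})\dto(\mu_0,\V,\bXi)$ by (F2). At the limit, $r_\infty=0$ almost surely by Theorem \ref{theo:support}(ii), so $T$ is almost surely continuous there by Lemma \ref{lem:cont}. Each $w_j$ is continuous everywhere. Therefore (F3) gives $(\W^{(n)},\bmu^{(n)})\dto(\W,\bmu)$.

It remains to name the limits. In (i) the lengths are i.i.d.\ from $\nu_0$. As in the original proof, we quote the classical facts that i.i.d.\ $\Be(1,\theta)$ lengths produce the Dirichlet process with total mass $\theta$ \citep{S94}, and that the law of the resulting weights is invariant under size-biased permutation \citep{P96}. In (ii) all lengths equal $\bv$, so $\bw_j=\bv(1-\bv)^{j-1}$. These are the Geometric weights, and they are non-increasing in $j$.
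\end{proof}

\subsection{Proof of Corollary \ref{cor:tie}}

\begin{proof}
Fix a continuous $g$ on $[0,1]$. For $\bnu$ as in Section \ref{sec:ssp}, let $\sigma^2\le\|g\|^2$ be the variance of $g(\bv_1)$. Then
\begin{equation}\label{eq:var}
\Esp\big[(\bnu(g)-\nu_0(g))^2\big]=\rho\,\sigma^2,\qquad
\Esp\big[(g(\bv_1)-\bnu(g))^2\big]=(1-\rho)\,\sigma^2.
\end{equation}
For the first identity, square $\bnu(g)-\nu_0(g)=\sum_j\bp_j\{g(\bu_j)-\nu_0(g)\}$. The terms in braces are bounded, centred, i.i.d.\ with variance $\sigma^2$, and independent of the weights. The second identity follows from the first by the law of total variance, because $\bnu(g)=\Esp[g(\bv_1)\mid\bnu]$.

Apply \eqref{eq:var} to $\bnu^{(n)}$. If $\rho^{(n)}\to0$, then $\bnu^{(n)}(g)-\nu_0^{(n)}(g)\to0$ in $L^2$, so $\bnu^{(n)}(g)\dto\nu_0(g)$. If $\rho^{(n)}\to1$, then $\bnu^{(n)}(g)-g(\bv_1^{(n)})\to0$ in $L^2$. Since $\bv_1^{(n)}\sim\nu_0^{(n)}$, Slutsky's lemma gives $\bnu^{(n)}(g)\dto g(\bv)=\delta_{\bv}(g)$, with $\bv\sim\nu_0$. In both cases Theorem \ref{theo:limit} applies, because $\nu_0(\{0\})=0$.
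\end{proof}

\subsection{Proof of Remark \ref{rem:converse}}\label{app:converse}

\begin{proof}
Suppose that $\nu_0((0,c))=0$ for some $c\in(0,1)$. The first non-zero length, if there is one, is itself a weight. So almost surely either $\bmu=\mu_0$ or $\bmu$ has an atom of mass at least $c$. As $\mu_0$ is diffuse, $S_0$ is infinite, and we can choose $k>1/c$ points of $S_0$ with disjoint open neighbourhoods $B_1,\dots,B_k$. The set
\[
N=\big\{P\in\cP(S)\setminus\{\mu_0\}:\ P(B_j)>(1-c)/(k-1)\text{ for all }j\le k\big\}
\]
is open and contains the uniform distribution on these points. Every point of $S$ lies outside at least $k-1$ of the $B_j$, so it has mass less than $c$ under each $P\in N$. Hence $\Prob[\bmu\in N]=0$, and the support is not full.
\end{proof}

\end{document}
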